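\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\RCT}{\mathrm{RCT}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\XSP}{\mathrm{XSP}}
\newcommand{\flow}{\mathrm{flow}}
\newcommand{\re}{\operatorname{Re}}

\title{How Much Interference Bias Can Be Removed from a Finite Marketplace? A Doubly Logarithmic Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a platform matches supply and demand by linear programming, the two groups of an A/B test compete for supply and the standard estimator is biased. Bright, Delarue and Lobel proved that a shadow price estimator is no more biased than the standard one, in the fluid limit, for a 50--50 split and a sign-consistent treatment. In a finite market with $n$ expected requests, however, each of the estimators they study can have bias of order $n$. We propose an estimator that computes approximate shadow prices on subsamples of each group and extrapolates the resulting values. If each request can use a bounded number of resources, its root mean squared error is $O(n\log\log\log n/\log\log n)$, for any fixed split, any pattern of signs and any number of types. For a 50--50 split and a sign-consistent treatment, this error is also at most the bias of the standard estimator plus $O(n^{3/4})$. We then prove that the double logarithm is necessary. Every estimator has worst-case error at least $n/(\log\log n)^{O(1)}$, even if each request has two routes and the treatment raises all demand by a known percentage. The market size at which one experiment guarantees error $\epsilon n$ is therefore doubly exponential in a power of $1/\epsilon$.
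\end{abstract}

\section{Introduction}

Platforms usually test a change by offering it to a random group of users. In a marketplace, the outcome of such a test is hard to interpret. Suppose a delivery service gives a coupon to half of its customers. Their extra orders occupy couriers who would otherwise have served the other half. The gap between the two groups then overstates what the service would gain by giving the coupon to everyone.

Bright, Delarue and Lobel \cite{BDL} observed that a platform which matches by linear programming can correct for this competition using dual variables. Their main theorem \cite[Theorem 4]{BDL} compares the resulting shadow price (SP) estimator with the standard randomized controlled trial (RCT) estimator. It states that $\Bias_\SP\le\Bias_\RCT$ under three main conditions. The two groups have equal size, the treatment moves all demand rates in the same direction, and the market is in its fluid limit, where every type arrives in large numbers. They also propose a Two-LP estimator, which re-solves the matching problem with rescaled demand and is exact in the fluid limit.

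The fluid limit is a poor description of a market whose types record locations and times, since most types are then seen once or never. We therefore study finite markets. We measure size by the expected number $n$ of requests and put no restriction on the number of types. In this setting all three estimators can have bias proportional to $n$. We ask how much of that bias can be removed.

Our first main result is an estimator that removes all but a vanishing fraction of it. The \emph{extrapolated shadow price} (XSP) estimator values random subsamples of each group with a few steps of a dual algorithm, and extrapolates to the full demand rate. When each request can use a bounded number of resources, its root mean squared error is $O(n\log\log\log n/\log\log n)$. This requires neither equal groups nor a sign condition. When both of those conditions hold, the error is also at most $\Bias_\RCT+O(n^{3/4})$. The guarantee of \cite{BDL} thus carries over to finite markets and to total error, and it is supplemented by a bound that is $o(n)$ however strong the interference.

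The doubly logarithmic rate may look like a weakness of the method. Our second main result shows that it is a property of the problem: no estimator has worst-case error below $n/(\log\log n)^{O(1)}$. This holds even when every request has two routes, all matches have the same value, and the platform knows the percentage by which treatment raises demand. Together the two results identify the minimax error as $n/(\log\log n)^{\Theta(1)}$. We do not determine the exponent.

\section{Related Literature}

The model, the three benchmark estimators and the concavity argument in Proposition~\ref{prop:finite} come from \cite{BDL}. For finite markets, that paper shows that the SP estimator is unbiased for a derivative of the value function. This bounds its bias in terms of curvature, which need not be small. Delarue and Karakolios \cite{DK} continue the shadow price approach for pricing experiments. Other work reduces bias in choice-based markets through the design or the estimator \cite{JLLW,CS,JM}, or develops minimax theory for interference along a given network \cite{KHS}. We know of no published minimax rate for the model of \cite{BDL}.

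Our estimator belongs to a line of work on predicting a larger Poisson sample from a smaller one, which starts with the unseen species problem \cite{GT,OSW}. Complex analysis is used for a related extrapolation problem in \cite{JPW}. Polynomial interpolation is used in \cite{CEY} to estimate global treatment effects from staggered rollouts, under a low-degree outcome model. We assume no such model. We derive the smoothness we need from a local algorithm, using the form of the Poisson likelihood on an adaptively explored set (see \cite{Zuyev}). Local approximation of matchings and packing programs is well established \cite{KMW,PR,NO}, and Cohen and Roghani \cite{CR} recently used local continuous optimization to obtain optimal query bounds for bipartite matching.

The closest precedent for our lower bound is due to Kapralov et al.\ \cite{KMNT}. They construct locally indistinguishable graphs with different matching numbers, pass to high-girth lifts, and rule out estimation from a polynomially small fraction of the edges. We borrow this outline, as well as the use of layered instances from \cite{BRR}. An experiment reveals a constant fraction of demand, so we need a different construction, in which each stage doubles the size of the smallest distinguishing subgraph. A doubly exponential upper bound also appears in the space needed to estimate matching size from random-order streams \cite{MMPS}, for which \cite{AS} gives a singly exponential lower bound.

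\section{The Model}

\subsection{The Platform}

We use the generalized matching model of \cite{BDL}, with their scale parameter $\tau$ absorbed into the rates and capacities. A known finite directed network connects supply types $j$ to demand types $i$. Arcs have values and may have capacities, and no directed cycle has positive value. Given demand counts $d$ and supply counts $s$, the platform earns the value $\Phi(d,s)$ of the best flow that takes at most $s_j$ from each supply node and delivers at most $d_i$ to each demand node.

A \emph{route} for type $i$ is a simple path from a supply node to $i$. We choose units so that every route has value at most one. A \emph{resource} is a supply node or a capacitated arc. The capacity of supply node $j$ is $s_j$. By path decomposition, $\Phi$ is the value of the linear program that assigns each request fractionally to its routes, subject to the resource capacities.

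\begin{definition}
The network has \emph{footprint} at most $w$ if, for every demand type, at most $w$ resources lie on the routes of that type.
\end{definition}

For example, an uncapacitated bipartite market in which each rider type may be matched with its 40 nearest driver types has footprint 40. The footprint does not limit the number of types, the capacities, or the number of requests that compete for one resource.

\subsection{The Experimental Setting}

Let $D^\mu$ be a vector of independent Poisson counts with mean vector $\mu$. Supply $S$ is an independent vector of the same kind with mean $\pi$. Demand has rate $\lambda$ under global control and $\lambda+\beta$ under global treatment. Define
\[
F(\mu)=\E\,\Phi(D^\mu,S),\qquad \Psi(\eta)=F(\lambda+\eta\beta),\qquad \Delta=\Psi(1)-\Psi(0).
\]
The global treatment effect is $\Delta$. The market has \emph{size} at most $n$ if $\|\lambda\|_1\le n$ and $\|\lambda+\beta\|_1\le n$. The platform knows $n$ but not the rates. The fluid limit of \cite{BDL} is the case of a fixed network, and hence a fixed footprint, with rates and capacities proportional to $n$.

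An experiment with treatment fraction $\rho\in(0,1)$ reveals $S$ and independent Poisson vectors $D^{\rm tr}$ and $D^{\rm co}$, with means $\rho(\lambda+\beta)$ and $(1-\rho)\lambda$. The platform matches $D=D^{\rm tr}+D^{\rm co}$ without regard to group labels. An estimator is any function $\hat\Delta$ of these data and of independent randomness. We write $\Bias=|\E\hat\Delta-\Delta|$ and $\RMSE=(\E(\hat\Delta-\Delta)^2)^{1/2}$, so that $\Bias\le\RMSE$. The experiment is \emph{symmetric} if $\rho=1/2$. The treatment is \emph{sign-consistent} if $\beta\ge0$ or $\beta\le0$.

\section{The Existing Estimators in a Finite Market}

Let $V^{\rm tr}$ and $V^{\rm co}$ be the values earned by the two groups. The estimators of \cite{BDL} are
\begin{align*}
\hat\Delta_\RCT&=\frac{V^{\rm tr}}{\rho}-\frac{V^{\rm co}}{1-\rho},\qquad
\hat\Delta_{\rm 2LP}=\Phi\Big(\frac{D^{\rm tr}}{\rho},S\Big)-\Phi\Big(\frac{D^{\rm co}}{1-\rho},S\Big),\\
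\hat\Delta_\SP&=\sum_i\big[\Phi(D,S)-\Phi(D-e_i,S)\big]\Big(\frac{D_i^{\rm tr}}{\rho}-\frac{D_i^{\rm co}}{1-\rho}\Big),
\end{align*}
where the sum is over types with $D_i>0$. The SP estimator measures the derivative $\Psi'(\rho)$, and it can be very noisy near a breakpoint of the linear program. For symmetric experiments we therefore also use a finite difference (FD) version. Let $\zeta=n^{-1/4}$. Obtain $D'$ from $D$ by deleting each control request with probability $\zeta$, and obtain $D''$ by deleting each treated request with probability $\zeta$. Set
\[
\hat\Delta_\FD=\frac{2-\zeta}{\zeta}\big[\Phi(D',S)-\Phi(D'',S)\big].
\]

\begin{proposition}\label{prop:finite}
Consider a symmetric experiment with a sign-consistent treatment, in any market of size at most $n$, where $n\ge1$. Then $\Bias_\SP\le\Bias_\RCT$ and $\RMSE_\FD\le\Bias_\RCT+7n^{3/4}$.
\end{proposition}

The main theorem of \cite{BDL} thus holds without the fluid limit. It does not make the bias small, however. Take one demand type and one supply type, with match value one, $\rho=1/2$, $\lambda=\beta=n/2$ and $\pi=7n/8$. Supply suffices during the experiment except with exponentially small probability. Both $\hat\Delta_\RCT$ and $\hat\Delta_\SP$ therefore have mean $n/2+o(n)$, while $\Delta=3n/8+o(n)$.

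The Two-LP estimator fails in a different example, taken from \cite[Proposition 4]{BDL}. Spread the same demand evenly over many types, each with ample supply and its own arc of capacity one. As the number of types grows, $\Delta$ tends to $n/2$ and $\E\hat\Delta_{\rm 2LP}$ tends to $n/4$.

\section{The Extrapolated Shadow Price Estimator}

\subsection{Estimator Definition}

By discarding treated requests at random, the platform can simulate demand at rate $t(\lambda+\beta)$ for any $t\le\rho$. It needs the value at $t=1$. Extrapolating the exact matching value does not work, because a breakpoint may lie between $\rho$ and $1$. We first replace $\Phi$ by an approximation whose expectation can be extrapolated. Let
\begin{gather*}
\varepsilon=13w^{3/2}\,\frac{\log\log\log n}{\log\log n},\qquad B=\frac{w}{\varepsilon^2},\qquad K=\Big\lceil\frac{2Bw}{\varepsilon}\Big\rceil,\qquad \theta=\frac w\varepsilon,\\
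T=\Big\lceil\frac{2w^{3/2}}{\varepsilon}\Big\rceil,\qquad k=\big(w(K+1)\big)^{T+1},\qquad A=1+2Bw,
\end{gather*}
and take $n$ large enough that $0<\varepsilon<1$.

\begin{definition}\label{def:local}
The \emph{local value} $\Lambda(d,s)$ is computed as follows.
\begin{enumerate}
\item Divide each resource of capacity $c$ into $\max\{1,\lfloor c/B\rfloor\}$ equal \emph{lots}. Each request independently picks a uniformly random lot of every resource on its routes, and may use only those lots. Let $c_\ell$ be the capacity of lot $\ell$ and $N_\ell$ the number of requests that picked it.
\item Call a lot \emph{crowded} if $N_\ell>K$. Delete the crowded lots and the routes that use them. Ignore lots with $N_\ell=0$. Among the routes of a request that use the same lots, keep one of highest value.
\item For lot prices $y$, let $\nu_P(y)$ be the value of route $P$ minus the prices of its lots. With $x$ ranging over requests and $P$ over the remaining routes of $x$, put
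\begin{align*}
H(y)&=\sum_\ell c_\ell y_\ell+\sum_x u_x(y),\qquad u_x(y)=\max\{0,\max_P\nu_P(y)\},\\
H_\theta(y)&=\sum_\ell c_\ell y_\ell+\frac1\theta\sum_x\log\Big(1+\sum_Pe^{\theta\nu_P(y)}\Big).
\end{align*}
Starting from $y=0$, run $T$ steps of accelerated projected gradient descent \cite{BT} on $H_\theta$ over $0\le y\le1$, in the variables $\sqrt{N_\ell}\,y_\ell$ and with step size $1/(\theta w)$. Return $H(y)$ at the last iterate.
\end{enumerate}
\end{definition}

The function $H$ is a dual objective, so the final $y$ consists of approximate shadow prices. Because the algorithm stops early, the prices faced by one request depend on few other requests.

Now consider a group that makes up a fraction $\sigma\in\{\rho,1-\rho\}$ of the population. Define
\[
a=\frac\sigma4,\qquad m=\Big\lceil\frac1a\log\frac{A(2/a)^{k+2}}{\varepsilon}\Big\rceil,\qquad z_j=-\frac{aj}m,\qquad z_*=\frac{1-\sigma}{1+\sigma},\qquad \omega_j=\prod_{l\ne j}\frac{z_*-z_l}{z_j-z_l},
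\]
where $0\le j,l\le m$. Form $D^{(j)}$ by keeping each request of the group with probability $(1+z_j)/(1-z_j)$. The \emph{extrapolated value} of the group is $\sum_j\omega_j\Lambda(D^{(j)},S)$.

\begin{definition}
Let $\hat\Delta_{\rm X}$ be the extrapolated value of the treatment group minus that of the control group. Given any baseline estimator $\hat\Delta_0$, the \emph{XSP estimator} is the point of $[\hat\Delta_{\rm X}-8\varepsilon n,\ \hat\Delta_{\rm X}+8\varepsilon n]$ nearest to $\hat\Delta_0$.
\end{definition}

\subsection{Finite-sample Performance}

\begin{theorem}\label{thm:upper}
Fix $\rho\in(0,1)$ and $w\ge1$. The following bounds hold for all large $n$, uniformly over markets of size at most $n$ and footprint at most $w$.
\begin{enumerate}
\item[(a)] For every treatment and every baseline, whose error we denote by $\RMSE_0$,
\[
\RMSE_\XSP\le\min\Big\{\RMSE_0,\ 208\,w^{3/2}\,\frac{n\log\log\log n}{\log\log n}\Big\}+n^{1/2+o(1)}.
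\]
\item[(b)] If the experiment is symmetric, the treatment is sign-consistent and the baseline is $\hat\Delta_\FD$, then
\[
\RMSE_\XSP\le\min\Big\{\Bias_\RCT,\ 208\,w^{3/2}\,\frac{n\log\log\log n}{\log\log n}\Big\}+8n^{3/4}.
\]
\end{enumerate}
\end{theorem}

In particular, $\Bias_\XSP/\Bias_\RCT\to0$ along any sequence of such markets in which the standard estimator has bias of order $n$. For the SP estimator the corresponding ratio can tend to one, as the first example above shows.

The proof rests on one estimate. The contribution of a request to $\Lambda$ can be found by uncovering at most $k$ other requests. We show that its expectation is then analytic in the demand multiplier $t$ on the whole right half-plane, with modulus at most $A(|t|/\re t)^k$. This bound does not involve the rates or the number of types. It follows that extrapolation amplifies sampling noise by a factor $e^{O(k)}$. Since $k$ is roughly exponential in $1/\varepsilon$, we can afford an accuracy $\varepsilon$ close to $1/\log\log n$.

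\section{The Limits of Bias Reduction}

One might hope that a better approximation of $\Phi$ would give a polynomial rate, or at least a logarithmic one. Our second theorem rules this out for every estimator.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$ and $\delta>0$, and let $\gamma=21(1+\delta)/((1-\rho)\delta)$. For all large $n$ there are supply rates and a network of footprint $7$, with two routes of value one per demand type, such that the following holds. For every estimator there are rates $\lambda$ and $\beta=\delta\lambda$, of size at most $n$, for which
\[
\E|\hat\Delta-\Delta|\ge\frac{n}{(\log\log n)^{\gamma}}.
\]
\end{theorem}

The treatment here is sign-consistent, and the estimator may know $\delta$ and $\pi$. For any estimator with standard deviation $O(n^{0.99})$, essentially all of this error is bias. Taking $\delta=1$ and combining the two theorems gives the minimax rate.

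\begin{corollary}
Fix $\rho\in(0,1)$ and $w\ge7$. Let $R_n$ be the infimum over estimators of the worst-case $\RMSE$ over markets of size at most $n$ and footprint at most $w$. For all large $n$,
\[
\frac{n}{(\log\log n)^{42/(1-\rho)}}\le R_n\le209\,w^{3/2}\,\frac{n\log\log\log n}{\log\log n}.
\]
Hence the size beyond which $R_n\le\epsilon n$ is $\exp\exp(\epsilon^{-\Theta(1)})$ as $\epsilon\to0$.
\end{corollary}

Each of the two logarithms has its own source. We first build two flow networks with $O(r)$ layers whose maximum flows differ by a factor of two, but which contain the same number of copies of every connected subgraph with at most $2^r$ edges. We then encode each arc as a chain of demand types that compete for neighboring supply. Under global treatment nearly every chain is complete, so the matching value reflects the maximum flow. At the lower demand of the experiment nearly every chain has a gap, and the platform sees only fragments with fewer than about $\log n$ arcs. It cannot tell the two networks apart once $2^r\ge\log n$.

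\section{Takeaways}

Knowing the matching algorithm lets a platform do more than improve on the standard estimator. When requests have bounded footprint, one user-split experiment determines the global treatment effect to within a vanishing fraction of market size, even if no type is observed twice. The worst-case convergence is extremely slow, however, and no choice of estimator changes this. The constants in Theorem~\ref{thm:upper} make it an asymptotic statement, and we make no claim about numerical performance. Theorem~\ref{thm:lower} shows that a faster uniform guarantee must rely on something more, such as few types, low curvature or a different design. The exact exponent of $\log\log n$ is left open, as is the rate for unbounded footprints, to which only our lower bound applies.

{\small
\begin{thebibliography}{99}
\bibitem{AS} S. Assadi and J. Sundaresan. (Noisy) gap cycle counting strikes back: random order streaming lower bounds for connected components and beyond. arXiv:2305.11053, 2023.
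\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem{BRR} S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. \emph{FOCS}, 2023.
\bibitem{BDL} I. Bright, A. Delarue and I. Lobel. Reducing marketplace interference bias via shadow prices. \emph{Management Science}; arXiv:2205.02274.
\bibitem{CS} S. Chawla and V. Syrgkanis. The double diagonal estimator: reducing bias in two-sided marketplace experiments. arXiv:2610.41294, 2026.
\bibitem{CR} E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.
\bibitem{CEY} M. Cortez, M. Eichhorn and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS}, 2022.
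\bibitem{DK} A. Delarue and K. Karakolios. Pricing experiments in matching marketplaces under interference: designs and estimators. Preprint, 2025.
\bibitem{ES} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 1963.
\bibitem{FV} S. Friedli and Y. Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
\bibitem{GP} D. Gale and T. Politof. Substitutes and complements in network flow problems. \emph{Discrete Appl. Math.}, 1981.
\bibitem{GT} I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 1956.
\bibitem{JPW} S. Jana, Y. Polyanskiy and Y. Wu. Extrapolating the profile of a finite population. arXiv:2005.10561, 2020.
\bibitem{JLLW} R. Johari, H. Li, I. Liskovich and G. Weintraub. Experimental design in two-sided platforms: an analysis of bias. \emph{Management Science}, 2022.
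\bibitem{JM} R. Johari and A. Murthy. One-sided randomization in two-sided platform experiments: which side should be randomized? arXiv:2611.16406, 2026.
\bibitem{KHS} V. Kandiros, C. Harshaw and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{KMNT} M. Kapralov, S. Mitrovi\'c, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. arXiv:1907.05725, 2019.
\bibitem{KMW} F. Kuhn, T. Moscibroda and R. Wattenhofer. The price of being near-sighted. \emph{SODA}, 2006.
\bibitem{MMPS} M. Monemizadeh, S. Muthukrishnan, P. Peng and C. Sohler. Testable bounded degree graph properties are random order streamable. \emph{ICALP}, 2017.
\bibitem{NO} H. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. \emph{FOCS}, 2008.
\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
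\bibitem{PR} M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoret. Comput. Sci.}, 2007.
\bibitem{PaR} V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.}, 2017.
\bibitem{Zuyev} S. Zuyev. Stopping sets: gamma-type results and hitting properties. \emph{Adv. Appl. Probab.}, 1999.
\end{thebibliography}
}

\appendix
\section{Analysis of estimators: proofs}

We use two standard facts about a vector $X$ of independent Poisson variables with means $\mu_i$, the Mecke identity and the Poincar\'e inequality:
\[
\E[X_if(X)]=\mu_i\,\E f(X+e_i),\qquad \Var f(X)\le\sum_i\mu_i\,\E\big(f(X+e_i)-f(X)\big)^2.
\]

\subsection{Analysis of the SP and FD estimators}

\begin{lemma}\label{lem:var}
$\Var\,\Phi(D^\mu,S)\le2\|\mu\|_1$.
\end{lemma}

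\begin{proof}
Adding a unit of demand or supply changes $\Phi$ by an amount in $[0,1]$. The demand terms in the Poincar\'e inequality therefore sum to at most $\|\mu\|_1$. By the Mecke identity, the supply terms sum to at most $\E\sum_jS_j[\Phi(D^\mu,S)-\Phi(D^\mu,S-e_j)]$. Scaling the optimal route flows out of $j$ by $1-1/S_j$ shows that the $j$th summand is at most the value of those flows. So the supply terms sum to at most $F(\mu)\le\|\mu\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The value of a network flow problem is concave in the capacities, and submodular in the capacities of arcs that share a head \cite{GP}. Joining the demand nodes to a common sink shows that all second differences of $\Phi(\cdot,s)$ are nonpositive. The derivative $\Psi''$ is a sum of expected second differences with coefficients $\beta_i\beta_{i'}\ge0$, so $\Psi$ is concave. Let $\Gamma=2\Psi(\frac12)-\Psi(0)-\Psi(1)\ge0$. The chords of $\Psi$ over $[0,\frac12]$ and $[\frac12,1]$ have slopes $\Delta+\Gamma$ and $\Delta-\Gamma$.

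\textbf{Step 1: the RCT estimator.} Discard types of rate zero. Let $\bar v_i$ be the expected value earned by type $i$ in the experiment, divided by $\lambda_i+\beta_i/2$. Then $\Psi(\frac12)=\bar v\cdot(\lambda+\beta/2)$. Since matching ignores labels, $\E\hat\Delta_\RCT=\bar v\cdot\beta$. Suppose $\beta\ge0$. Share the flow of each type equally among its requests, and keep each request of type $i$, with its flow, with probability $\lambda_i/(\lambda_i+\beta_i/2)$. This is a feasible flow for demand of rate $\lambda$, so $\Psi(0)\ge\bar v\cdot\lambda$. Hence $\bar v\cdot\beta\ge\Delta+\Gamma$. If $\beta\le0$, thinning to rate $\lambda+\beta$ gives $\bar v\cdot\beta\le\Delta-\Gamma$. In both cases $\Bias_\RCT\ge\Gamma$.

\textbf{Step 2: the SP estimator.} The Mecke identity gives $\E\hat\Delta_\SP=\Psi'(\frac12)$, as in \cite[Theorem 6]{BDL}. This lies between the two chord slopes, so $\Bias_\SP\le\Gamma$.

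\textbf{Step 3: the FD estimator.} The function $\tilde\Psi(\eta)=F((1-\zeta/2)(\lambda+\eta\beta))$ is concave, and $0\le\Psi-\tilde\Psi\le\zeta n/2$. The mean of $\hat\Delta_\FD$ is the slope of its chord over $[\frac{1-\zeta}{2-\zeta},\frac1{2-\zeta}]$. This interval contains $\frac12$, so the slope lies between the chord slopes of $\tilde\Psi$ over $[0,\frac12]$ and $[\frac12,1]$. Thus $\Bias_\FD\le\Gamma+\zeta n$. By Lemma~\ref{lem:var}, the standard deviation is at most $4\sqrt{2n}/\zeta\le6n^{3/4}$.
\end{proof}

\subsection{Analysis of the local value}

In this subsection the supply $s$ is fixed, and $|d|$ is the number of requests.

\begin{lemma}\label{lem:approx}
For every $d$, we have $|\E\Lambda(d,s)-\Phi(d,s)|\le3\varepsilon|d|$.
\end{lemma}

\begin{proof}
Let $\Phi'$ be the optimal value after the first two steps of Definition~\ref{def:local}. Clearly $\Phi'\le\Phi$.

\textbf{Step 1: lots.} Scale an optimal solution by $1-\varepsilon$, which loses at most $\varepsilon|d|$. Only lots of a divided resource can now be overloaded, and these have $c_\ell\ge B$. The random load $X_\ell$ of such a lot has mean at most $c_\ell-\varepsilon B$, so
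\[
(X_\ell-c_\ell)_+\le\frac{(X_\ell-\E X_\ell)^2}{4\varepsilon B}.
\]
Requests pick lots independently, and each places a load of at most one on at most $w$ resources. Hence $\sum_\ell\Var X_\ell\le w|d|$, and the expected total overload is at most $\varepsilon|d|/4$. Restoring feasibility costs no more than the total overload.

\textbf{Step 2: crowding.} There are at most $w|d|/K$ crowded lots, each of capacity at most $2B$. Deleting them costs at most $\varepsilon|d|$. Altogether, $\E\Phi'\ge\Phi-\frac94\varepsilon|d|$.

\textbf{Step 3: optimization.} By duality, $\Phi'=\min_{0\le y\le1}H(y)$, since route values are at most one. A request has fewer than $2^w$ routes, so $H\le H_\theta\le H+\varepsilon|d|$. The second derivative of the term of $x$ in a direction $v$ is $\theta$ times the variance of $\sum_{\ell\in P}v_\ell$ for a random, possibly empty, route $P$. By Cauchy--Schwarz it is at most $\theta w\sum v_\ell^2$, summed over the lots of $x$. So $H_\theta$ is $\theta w$-smooth in the variables $\sqrt{N_\ell}\,y_\ell$. In these variables the feasible box has squared diameter $\sum_\ell N_\ell\le w|d|$.

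For an $L$-smooth convex function and a starting point within distance $R$ of a minimizer, the optimality gap after $T$ steps is at most $2LR^2/(T+1)^2$ \cite[Theorem 4.4]{BT}. Here this is at most $\varepsilon|d|$. Therefore $\Phi'\le\Lambda\le\Phi'+2\varepsilon|d|$.
\end{proof}

\begin{lemma}\label{lem:analytic}
For every $\mu$, we have $\Var\,\Lambda(D^\mu,s)\le k^2A^2\|\mu\|_1$. Moreover, $g(t)=\E\Lambda(D^{t\mu},s)$ extends holomorphically to $\re t>0$, where
\[
|g(t)|\le A\|\mu\|_1\,|t|\,\Big(\frac{|t|}{\re t}\Big)^k.
\]
\end{lemma}

\begin{proof}
Refine the type of each request by the lots it picks. There are finitely many refined types $\alpha$. Their counts $D_\alpha$ are independent Poisson variables, and their rates $\mu_\alpha$ sum to $\|\mu\|_1$. At the final prices $y$, give request $x$ the \emph{score} $u_x(y)+\sum_\ell c_\ell y_\ell/N_\ell$, summed over its uncrowded lots. The scores lie in $[0,A]$ and add up to $\Lambda$.

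\textbf{Step 1: locality.} Call two requests adjacent if they share an uncrowded lot. A gradient step updates $y_\ell$ using only the requests at $\ell$ and earlier prices of their lots, and the projection acts coordinatewise. By induction, the score of $x$ is determined by the requests within distance $T$ of $x$ and by which of their lots are crowded. There are at most $(w(K+1))^T$ such requests. We find them by breadth-first search. To inspect a lot, we uncover its requests one at a time, stopping when none remain or $K+1$ are known. The search uncovers at most $k$ requests.

\textbf{Step 2: variance.} Add a request $x'$. The score of an old request $x$ can change only if its old search inspected a lot of $x'$ that was uncrowded. In that case $x$ is within distance $T$ of one of the at most $wK$ old requests at those lots. So at most $wK(w(K+1))^T\le k-1$ old scores change, and $\Lambda$ changes by at most $kA$. The Poincar\'e inequality gives the variance bound.

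\textbf{Step 3: analyticity.} By the Mecke identity, $g(t)=t\sum_\alpha\mu_\alpha g_\alpha(t)$, where $g_\alpha(t)$ is the expected score of a request of type $\alpha$ added to $D^{t\mu}$. Implement its search through questions ``is $D_{\alpha'}\ge j+1$?'', where $j$ counts the requests of type $\alpha'$ already uncovered, and never repeat a question. This is a finite decision tree with at most $k$ positive answers on each branch. Its leaves partition the sample space, and the score is constant on each leaf. A leaf is an intersection, over types $\alpha'$, of events $\{D_{\alpha'}=j_{\alpha'}\}$ or $\{D_{\alpha'}\ge j_{\alpha'}\}$, with $\sum j_{\alpha'}\le k$.

For a Poisson variable of mean $tv$, these two kinds of event have probabilities
\[
\frac{(tv)^je^{-tv}}{j!}\qquad\text{and}\qquad\int_0^v\frac{t^ju^{j-1}e^{-tu}}{(j-1)!}\,du,
\]
the second being replaced by $1$ when $j=0$. Both are entire in $t$. For $\re t>0$, each has modulus at most $(|t|/\re t)^j$ times its value at $\re t$. By independence, the same holds for the probability of a leaf, with exponent $k$. The leaf probabilities at $\re t$ sum to one, so $|g_\alpha(t)|\le A(|t|/\re t)^k$.
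\end{proof}

\subsection{Analysis of the XSP estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $S$, and consider a group with fraction $\sigma$ and global rate $\mu\in\{\lambda+\beta,\lambda\}$.

\textbf{Step 1: extrapolation bias.} The map $t(z)=\sigma(1+z)/(1-z)$ sends the unit disc to the right half-plane. Let $f(z)=g(t(z))$, with $g$ as in Lemma~\ref{lem:analytic}. Then $f(z_j)$ is the conditional mean of $\Lambda(D^{(j)},S)$, and $f(z_*)=g(1)$. On the circle $|z|=1-a$ we have $|t|\le2/a$ and $|t|/\re t=|1-z^2|/(1-|z|^2)\le2/a$. So $|f|\le nA(2/a)^{k+1}$ there. Since $0<z_*\le1-4a$, on this circle we also have
\[
|z-z_*|\ge3a,\qquad \frac{|z_*-z_j|}{|z-z_j|}\le\frac{1-3a}{1-2a}\le e^{-a}.
\]
Hermite's formula for the interpolation error and the choice of $m$ give
\[
\Big|f(z_*)-\sum_j\omega_jf(z_j)\Big|=\Big|\frac1{2\pi i}\oint\frac{f(z)}{z-z_*}\prod_j\frac{z_*-z_j}{z-z_j}\,dz\Big|\le nA(2/a)^{k+2}e^{-am}\le\varepsilon n.
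\]
By Lemma~\ref{lem:approx}, the conditional mean of the extrapolated value is therefore within $4\varepsilon n$ of $\E[\Phi(D^\mu,S)\mid S]$.

\textbf{Step 2: noise.} We have $|\omega_j|\le(m/a)^m/(j!\,(m-j)!)$, so $\sum_j|\omega_j|\le(2e/a)^m$. The choice of $\varepsilon$ gives
\[
\log k=(6+o(1))\,w^{3/2}\varepsilon^{-1}\log(1/\varepsilon)=\big(\tfrac6{13}+o(1)\big)\log\log n.
\]
Thus $k\le\sqrt{\log n}$ for large $n$, and $m=O(\sqrt{\log n})$. By Lemma~\ref{lem:analytic}, the conditional standard deviation of the extrapolated value is at most $(2e/a)^mkA\sqrt n=n^{1/2+o(1)}$. By Lemma~\ref{lem:var}, the variance of $\E[\Phi(D^\mu,S)\mid S]$ is at most $2n$. Combining the two groups, we obtain
\[
|\hat\Delta_{\rm X}-\Delta|\le8\varepsilon n+\Xi,\qquad\text{where }\Xi\ge0\text{ and }(\E\,\Xi^2)^{1/2}\le n^{1/2+o(1)}.
\]

\textbf{Step 3: projection.} The projection of $\Delta$ on the interval that defines $\hat\Delta_\XSP$ is within $\Xi$ of $\Delta$. Projection is nonexpansive and the interval has length $16\varepsilon n$. Hence
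\[
|\hat\Delta_\XSP-\Delta|\le\min\{|\hat\Delta_0-\Delta|,\,16\varepsilon n\}+\Xi.
\]
Taking $L^2$ norms proves (a). Part (b) follows from (a) and Proposition~\ref{prop:finite}.
\end{proof}

\section{Limits of bias reduction: proofs}

The tuning parameters of the XSP estimator play no role in this appendix, and we reuse their letters.

\subsection{Two templates with different flows}

A \emph{template} is a Markov chain indexed by finitely many \emph{layers}, together with a total mass $W$. Each layer has finitely many states, called \emph{classes}. The \emph{mass} of a class is $W$ times its probability. Each of the two end layers has classes $0$ and $1$, and class $1$ has mass one. The \emph{flow} of the template is the maximum flow from class $1$ of the first layer to class $1$ of the last. Flow moves forward along transitions of positive probability, and no class may carry more than its mass.

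A \emph{test tree} is a finite tree whose vertices are assigned to layers, with adjacent vertices in consecutive layers. Some of its end-layer vertices are designated as \emph{tests}. Draw the class of a root from the law of its layer, and propagate classes along the edges independently, using the forward and backward transition probabilities. The resulting law does not depend on the root. The \emph{pass probability} of the tree is the probability that all tests receive class $1$.

\begin{lemma}\label{lem:template}
Let $r\ge1$ and $q=4r^2$. There are templates $P$ and $Q$, with $4r+2$ layers and total mass $2r+2$, such that:
\begin{enumerate}
\item[(i)] $\flow(P)\le1/2$ and $\flow(Q)=1$;
\item[(ii)] every test tree with fewer than $2^{r+1}$ tests has the same pass probability in $P$ and $Q$;
\item[(iii)] all class masses are multiples of $1/q$, and for each pair of consecutive layers there is an integer $J\le12r^3$ such that all forward and backward transition probabilities between them, in both templates, are multiples of $1/J$.
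\end{enumerate}
\end{lemma}

\begin{proof}
Start with two layers and $W=2$. In $Q$ the second class equals the first, and in $P$ it is the opposite one. The flows are $1$ and $0$, and trees with fewer than two tests have equal pass probabilities. We apply the following extension $r$ times to both templates.

\textbf{Step 1: the extension.} Add two new classes $\mathsf L$ and $\mathsf R$ of mass one to every existing layer. Each leads only to the class of the same name in adjacent layers. The total mass becomes $W+2$. Let $X$ denote the class in the old first layer. Before it, add a layer with class $Y$, and before that a new first layer with class $Z\in\{0,1\}$. The class $Y$ determines $X$, and the law is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
$Y$ & $X$ & mass of $Y$ & $\PP(Z=1\mid Y)$\\
\midrule
main & $1$ & $1$ & $1/q$\\
leak & $0$ & $(W-1)/q$ & $1$\\
empty & $0$ & $(W-1)(1-1/q)$ & $0$\\
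$\mathsf L$ & $\mathsf L$ & $1$ & $1-W/q$\\
$\mathsf R$ & $\mathsf R$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Add two layers after the old last layer in the same way, with the roles of $\mathsf L$ and $\mathsf R$ exchanged. Since $W\le2r<q$, these are valid probabilities. The class $Z=1$ has mass one, as required. The key property is
\begin{equation}\label{eq:hide}
\PP(Z=1\mid X=1)=\PP(Z=1\mid X=0)=1/q.
\end{equation}
Transitions out of $Z=0$ have probabilities that are multiples of $1/(q(W+1))$. All other new transition probabilities, and all masses, are multiples of $1/q$. Old transitions are unchanged. This proves (iii).

\textbf{Step 2: flows.} In $Q$ the old unit flow extends through the main classes. In $P$, no path from class $1$ to class $1$ can use $\mathsf L$, which ends in class $0$, or $\mathsf R$, which starts in class $0$. A path that avoids the two leak classes must therefore join the old classes $1$. So the flow grows by at most $2(W-1)/q$. Summing over $W=2,4,\dots,2r$ gives $2r^2/q=1/2$, which proves (i).

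\textbf{Step 3: each extension doubles the number of tests needed.} Suppose the old templates agree on trees with fewer than $k$ tests. We show that the new ones agree on trees with fewer than $2k$ tests, by induction on the number of edges. A single vertex is immediate. An untested leaf can be deleted, so assume that every leaf is a test.

Suppose an end-layer vertex $z$ has degree at least two. Split the tree into branches at $z$, each containing $z$ as a leaf. Every branch contains a test other than $z$. So each branch has fewer edges than the tree and, even with $z$ tested, no more tests. Apply the induction hypothesis to each branch, with $z$ tested and untested. This shows that the probability that its other tests pass, given the class of $z$, is the same in both templates. The branches are independent given that class, so the pass probabilities of the tree agree.

Otherwise the end-layer vertices are exactly the leaves. The remaining vertices form a connected tree. It lies entirely in $\mathsf L$, entirely in $\mathsf R$, or entirely in the other classes, with probabilities proportional to $1$, $1$ and $W$. The first two cases contribute equally in $P$ and $Q$, so condition on the third. Since $Y$ determines $X$, we may merge all the $X$-neighbors of each $Y$-vertex, or create one if there is none, without changing the pass probability. We do this at both ends. The result is a tree drawn from the old template, with $Y$-vertices and tested $Z$-leaves hanging from its end-layer vertices.

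Average over these hanging parts. Each old end-layer vertex contributes a function of its class in $\{0,1\}$, and this function is the same for $P$ and $Q$. By \eqref{eq:hide}, it is constant unless at least two tests hang from the vertex. So fewer than $k$ of these functions are nonconstant, and each is affine in the indicator of class $1$. Expanding their product gives a linear combination of old pass probabilities with fewer than $k$ tests. These agree, which completes the induction and proves (ii).
\end{proof}

\subsection{From templates to graphs}

Our graphs are directed and have colored vertices. Colors determine the direction of each arc. Homomorphisms and isomorphisms preserve colors, and connectivity and girth ignore directions. Two of the colors mark \emph{sources} and \emph{sinks}, which have degree one. We write $\flow(G)$ for the maximum flow from sources to sinks with unit arc capacities.

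\begin{lemma}\label{lem:graphs}
Let $2\le h\le2^r$ and $b=13r^3$. There is an integer $M_0\le32r^2b^h$ such that, for each positive multiple $M$ of $M_0$, there are graphs $G_P$ and $G_Q$ with these properties.
\begin{enumerate}
\item[(i)] They have equally many vertices of each color, and the color of a vertex determines its in-degree and out-degree. They have $M$ sources, degrees between $1$ and $b$, and at most $300r^5M$ arcs.
\item[(ii)] $\flow(G_P)\le M/2$ and $\flow(G_Q)=M$.
\item[(iii)] They contain equally many copies of each connected colored graph with at most $h$ arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: realization.} In each template, replace a class of mass $v$ by $qv$ vertices. Join consecutive layers by forward arcs, allowing parallel arcs, so that each vertex of class $u$ has exactly $J\,\PP(u'\mid u)$ arcs to or from each adjacent class $u'$. This is possible because these numbers are integers and, by Bayes' rule, the totals on the two sides agree. Split each vertex into an entry and an exit joined by one arc, and color these by layer and role. Attach a new terminal by one arc before each first-layer entry and after each last-layer exit. Color the terminals by side and class. Those of class $1$ are the sources and the sinks.

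This graph has $q$ sources, and its flow is $q$ times that of the template. Indeed, a graph flow projects to a template flow because of the split arcs. Conversely, a template flow, multiplied by $q$, can be spread evenly over the arcs between each pair of classes. Each vertex, and hence each arc, then carries at most one unit. The number of arcs is at most $q(2r+2)\big((4r+1)12r^3+4r+4\big)\le300r^5q$.

\textbf{Step 2: homomorphisms.} Let $T$ be a colored tree with at most $h$ arcs. Contract its split arcs and terminal arcs. Unless its colors exclude all homomorphisms, this gives a layered tree in which at most $h+1$ end-layer vertices have prescribed classes. The number of homomorphisms from $T$ is $q(2r+2)$, times the product of the numbers $J$ over the remaining arcs, times the probability of the prescribed classes. By inclusion--exclusion and Lemma~\ref{lem:template}(ii), it is the same for both graphs.

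\textbf{Step 3: lifting.} There is a $b$-regular graph of girth greater than $h$ on at most $4b^h$ vertices \cite{ES}. Let $H$ be its bipartite double cover, and partition the edges of $H$ into perfect matchings, viewed as involutions $\phi_1,\dots,\phi_b$. Our two graphs are bipartite, so by K\H{o}nig's theorem their arcs can be labeled from $\{1,\dots,b\}$ with distinct labels at each vertex. Replace each vertex $v$ by copies $(v,x)$ for $x\in H$. Replace an arc $uv$ with label $c$ by the arcs from $(u,x)$ to $(v,\phi_c(x))$.

This covering multiplies all tree homomorphism counts by $|V(H)|$. It does the same to the flow, since flows lift arc by arc and project by averaging. A cycle in the lift projects to a closed nonbacktracking walk in $H$, so the lift has girth greater than $h$. All its connected subgraphs with at most $h$ arcs are therefore trees. Group the homomorphisms from a tree $T$ by their image. The images are copies of $T$, each counted $|\mathrm{Aut}(T)|$ times, or smaller trees, each counted a number of times that depends only on its type. Induction on $T$ now gives (iii). Finally, set $M_0=q|V(H)|$ and take disjoint copies.
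\end{proof}

\subsection{Indistinguishability under sampling}

Equal subgraph counts give equal expected numbers of small components in a random subgraph. We need the joint laws to be close in total variation. The logarithm of a graph polynomial can be expanded in connected subgraph counts, as in \cite{PaR}, and we apply this idea to the law itself.

\begin{lemma}\label{lem:tv}
Consider two colored graphs with at most $n$ vertices and degrees at most $b$, where $b\ge200$. Suppose they contain equally many copies of each connected graph with at most $h$ arcs. In each, keep every arc independently with probability $p=b^{-5}$, and record the multiset of isomorphism types of the components that contain an arc. The two laws are within total variation distance $\exp(2nb^{-3h})-1$.
\end{lemma}

\begin{proof}
Summable functions on such multisets form a commutative Banach algebra, with the $\ell^1$ norm and convolution with respect to multiset sum. For a set $E'$ of arcs, let $[E']$ be the point mass at its multiset of component types. For a connected set $C$ of arcs, define
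\[
\psi(C)=p^{|C|}\sum_{E'\subseteq C}(-1)^{|C\setminus E'|}[E'],\qquad\text{so that}\quad\|\psi(C)\|\le(2p)^{|C|}.
\]
Expanding the powers of $1-p$, the law for a graph with arc set $E$ is
\[
\mathcal L=\sum_{E'\subseteq E}p^{|E'|}(1-p)^{|E\setminus E'|}[E']=\sum_{E''\subseteq E}\ \prod_{C\text{ component of }E''}\psi(C).
\]
This is a polymer partition function, in which connected sets are compatible when they share no vertex. Its cluster expansion \cite[Chapter 5]{FV} is the formal identity
\begin{equation}\label{eq:cluster}
\mathcal L=\exp\Big(\sum_{s\ge1}\sum_{C_1,\dots,C_s}U(C_1,\dots,C_s)\prod_i\psi(C_i)\Big).
\end{equation}
The real coefficient $U$ depends only on which pairs $C_i,C_j$ share a vertex, and it vanishes unless $\bigcup_iC_i$ is connected. We use the following convergence criterion \cite[Theorem 5.4]{FV}. Suppose weights $z(C)\ge0$ satisfy $\sum_{C':V(C')\cap V(C)\ne\emptyset}z(C')e^{|V(C')|}\le|V(C)|$ for every $C$. Then
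\[
\sum_{s\ge1}\sum_{C_1,\dots,C_s}|U(C_1,\dots,C_s)|\prod_iz(C_i)\le\sum_Cz(C)e^{|V(C)|}.
\]

Take $z(C)=(2b^{-2})^{|C|}$. At most $(2eb)^j$ connected sets of $j$ arcs contain a given vertex, and each has at most $2j$ vertices. The sum of $z(C)e^{|V(C)|}$ over the sets containing that vertex is thus at most $\sum_{j\ge1}(4e^3/b)^j\le1$. So the criterion applies, and the last display is at most $n$.

Since $\|\psi(C)\|\le b^{-3|C|}z(C)$, the series in \eqref{eq:cluster} converges absolutely, and the identity holds in the algebra. The terms with $\sum_i|C_i|>h$ have total norm at most $nb^{-3h}$. Group the other terms by their union, which is a connected subgraph with at most $h$ arcs. Each group's sum depends only on the type of that subgraph, so these terms have the same total for both graphs. The two laws therefore satisfy $\mathcal L=\mathcal L'\exp(\mathcal E)$ with $\|\mathcal E\|\le2nb^{-3h}$. As $\|\mathcal L'\|=1$, the claim follows.
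\end{proof}

\subsection{From graphs to marketplaces}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Demand in the experiment is $\kappa=(1+\rho\delta)/(1+\delta)<1$ times demand under global treatment, and $\gamma=21/(1-\kappa)$. Set
\[
r=\lceil\log_2\log n\rceil,\quad b=13r^3,\quad h=\Big\lfloor\frac{\log n}{2\log b}\Big\rfloor,\quad p=b^{-5},\quad \xi=\frac{\log(r^6/p)}{1-\kappa},\quad L=\frac{e^{\kappa\xi}}p.
\]
Then $Le^{-\xi}=r^{-6}$ and $r^5L\xi=O(r^{\gamma-1}\log r)$. Apply Lemma~\ref{lem:graphs}, taking for $M$ the largest multiple of $M_0$ with $1200r^5L\xi M\le n$. Since $M_0\le32r^2\sqrt n$, we have
\begin{equation}\label{eq:M}
M(\log\log n)^\gamma/n\to\infty.
\end{equation}
Both graphs have at most $n$ vertices, and $nb^{-3h}\le b^3n^{-1/2}\to0$. The distance in Lemma~\ref{lem:tv} is therefore $o(1)$.

\textbf{Step 1: the network.} Create \emph{sites} of two kinds. There are $n$ \emph{relays}, each of capacity one. There are also colored \emph{hubs}, as many of each color as $G_P$ and $G_Q$ have vertices. The capacity of a hub is the out-degree of its color, minus one for a source and plus one for a sink. Each site is an intermediate node, fed from its own supply node through an arc with this capacity. Choose supply rates so large that, with probability at least $1-1/n$, every site has supply at least its capacity.

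For each pair of sites, create a demand type. Both sites have arcs to a new intermediate node, which has an arc of capacity one and value one to the demand node. All other arcs have value zero. Each type has two routes, which together contain two supply nodes and five arcs. A type with at least one request can thus earn value one by using a unit of capacity at either of its sites. This network does not depend on the choice between $G_P$ and $G_Q$.

\textbf{Step 2: two priors on demand.} Given $G\in\{G_P,G_Q\}$, replace each arc by a directed path of \emph{links}. The path consists of two \emph{end links} with a random number of \emph{inner links} between them. These numbers are independent and geometric on $\{0,1,\dots\}$, with mean $(1-p)L$. The total number $N$ of links has the same law for both graphs. Its mean is at most $900r^5LM$, and its standard deviation is at most $2L\sqrt n$. Condition on $|N-\E N|\le n^{2/3}$, an event of probability $1-o(1)$. Then $N\le1200r^5LM\le n/\xi$.

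Map the vertices of $G$ to hubs by a uniformly random color-preserving bijection. Map the new vertices to relays by a uniformly random injection. Each link is now a pair of sites, and so a demand type. Give these types control rate $\xi/(1+\delta)$, and give all others rate zero. With $\beta=\delta\lambda$, the market has size at most $N\xi\le n$.

\textbf{Step 3: the values under global treatment differ.} Suppose that every link has a request and that supply is ample. By Hall's theorem, the number of unserved links is the maximum, over sets $V'$ of sites in use, of the number of links inside $V'$ minus the capacity of $V'$. Relays in use have out-degree one, so their capacities follow the same rule as those of hubs. The difference therefore equals
\[
\#\{\text{sources in }V'\}-\#\{\text{sinks in }V'\}-\#\{\text{links leaving }V'\}.
\]
By the max-flow min-cut theorem its maximum is $M-\flow(G)$, since subdividing arcs preserves the flow. The matching value is then $N-M+\flow(G)$.

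Under global treatment, the expected number of links without a request is $Ne^{-\xi}\le1200M/r$. Each changes the value by at most one. Supply shortages change its mean by at most one. So, uniformly on the support of each prior,
\[
\Psi(1)=\E N-M+\flow(G)+o(M).
\]
The values of $\Psi(1)$ under the two priors are separated by at least $(\frac12-o(1))M$.

\textbf{Step 4: the experimental data are nearly the same.} Let $O$ be the graph on the sites formed by all end links and by the inner links that receive a request in the experiment. Given $O$, the law of the data does not depend on $G$. Links that touch a hub have unconditioned Poisson counts, the other links of $O$ have Poisson counts conditioned on a positive total, and all remaining types have no requests. Moreover, given its isomorphism type, $O$ is placed uniformly on the sites. It suffices to compare the laws of this type, ignoring isolated relays. We may drop the conditioning on $N$ at a cost of $o(1)$ in total variation.

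Generate the inner links of an arc by drawing independent symbols \emph{stop}, \emph{absent} and \emph{present} until the first stop. Their probabilities are proportional to $1$, $(1-p)Le^{-\kappa\xi}$ and $(1-p)L(1-e^{-\kappa\xi})$. Call the arc \emph{intact} if no absent symbol occurs. Since $Le^{-\kappa\xi}=1/p$, arcs are intact independently with probability $p$. The runs of present symbols, including empty runs, have independent and identically distributed geometric lengths. These lengths are independent of the number of absent symbols.

An intact arc contributes to $O$ a path between its hubs, made of the end links and one run. A broken arc contributes a dangling path at each of its hubs, made of an end link and one run. It also contributes a free path for each of its remaining runs. The number of dangling paths at a hub is its degree, which is fixed by its color, minus its number of intact arcs. The number of broken arcs, and the number of hubs of each color with no intact arc, are determined by the component types of the intact subgraph. So the type of $O$ can be generated from those component types by a random procedure that does not depend on $G$. By Lemma~\ref{lem:tv}, the laws of the data under the two priors are within $o(1)$ in total variation.

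\textbf{Step 5: conclusion.} Any test between the two priors errs with average probability at least $\frac12-o(1)$. By Step 3, any estimator of $\Psi(1)$ then has mean absolute error at least $(\frac18-o(1))M$ at some point of their supports.

In contrast, $\Psi(0)$ is easy to estimate. Keeping each observed request with probability $1/(1+\rho\delta)$ gives demand of rate $\lambda$. By Lemma~\ref{lem:var}, its matching value estimates $\Psi(0)$ with mean absolute error at most $\sqrt{2n}$. Adding this value to $\hat\Delta$ gives an estimator of $\Psi(1)$. Hence at some point of the supports,
\[
\E|\hat\Delta-\Delta|\ge\big(\tfrac18-o(1)\big)M-\sqrt{2n}.
\]
By \eqref{eq:M}, this exceeds $n/(\log\log n)^\gamma$ for all large $n$.
\end{proof}

\end{document}
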